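# When MoM meets Prokhorov: What robust Wasserstein estimators estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kantorovich–Rubinstein formula can be protected against outliers by replacing its means with Medians-of-Means (MoM) or with a Median of $U$-statistics (MoU). When a fixed fraction of the data is corrupted, the block size $B$ must stay bounded, and the resulting estimators need not converge to the Wasserstein distance $\mathcal W$. We ask what they converge to, and find that the two constructions measure different things. For regular distributions and every $B$, the MoM limit is locally equivalent to the Lévy–Prokhorov distance, and it can be of order $\sqrt{\mathcal W}$. The MoU limit lies between $\mathcal W$ and $\mathcal W^{2B/(2B+1)}$, up to constants independent of $B$, and this exponent is optimal. We deduce the smallest distance that each estimator can evaluate within a constant factor at contamination rate $\tau$. For densities bounded above and below on a cube of dimension $d\ge3$, it is of order $\tau^{(2d+2)/(3d+2)}$ for MoM and $\tau\sqrt{\log(1/\tau)}$ for MoU.

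## 1 Introduction

The Wasserstein distance [1] is a standard loss in generative modeling [2], but one remote observation can make its empirical version arbitrarily large. Staerman, Laforgue, Mozharovskyi and d'Alché-Buc [3] proposed to split the samples into blocks and to take medians of block means inside the dual formula. The median may be taken on each sample separately (MoM) or on the differences between the two samples (MoU). Their consistency theory covers both options when the proportion $\tau$ of outliers vanishes and the block size $B$ grows. At a fixed rate $\tau$, however, guaranteeing a majority of clean blocks requires $B<1/(2\tau)$, whatever the sample size. It is then natural to ask: *which distance between distributions is being estimated?*

Existing analyses treat the gap between median and mean as an additive error. Uniform bounds for MoM put it at $B^{-1/2}$ [4]. Normal approximation improves this to $1/B$, which leads to the error $\tau^{2/3}$ obtained by Minsker [5] for smoothed medians. De Juan and Mazuelas [6] show that this order is optimal for scalar MoM over sub-exponential laws. Such bounds do not describe the geometry below the scale $1/B$, and they do not distinguish MoM from MoU. Partial transport gives a different estimator, with error of order $\tau$ on bounded sets when $\tau$ is supplied [7]. The closest geometric result we know is due to Dickstein and Zapolsky [8], who bound a Kantorovich–Rubinstein distance between median-type quasi-states from above by the $\infty$-Wasserstein distance.

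We make three contributions.

- We show that the MoM limit is locally equivalent to the Lévy–Prokhorov distance, on which Hampel based qualitative robustness [9]. The constants have the optimal dependence on $B$.
- We compare the MoU limit with $\mathcal W$ from both sides, uniformly in $B$, and identify the optimal exponent $2B/(2B+1)$.
- We determine the best block size for constant-factor estimation under contamination. It is polynomial in $1/\tau$ for MoM and logarithmic for MoU.

## 2 Background and preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a subscript or the text says otherwise. For a real random variable $Z$, $\operatorname{med}Z$ is the midpoint of its interval of medians. For $M\ge1$, $\mathcal P_M$ is the set of laws on $[0,1]^d$ with a density between $1/M$ and $M$.

### 2.1 Wasserstein and Prokhorov distances

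Let $\mathcal B_L$ be the set of 1-Lipschitz functions on $\mathbb R^d$. Then
$$\mathcal W(\mu,\nu)=\min\mathbb E\|X-Y\|=\sup_{\phi\in\mathcal B_L}\{\mathbb E_\mu\phi-\mathbb E_\nu\phi\},$$
where the minimum runs over couplings. We write $\overline{\mathcal W}$ for the same quantity computed with the metric $\bar d(x,y)=\min(\|x-y\|,1)$. On the unit cube, $\overline{\mathcal W}\le\mathcal W\le\sqrt d\,\overline{\mathcal W}$.

With $A^r=\{x:\operatorname{dist}(x,A)<r\}$, the Lévy–Prokhorov distance is
$$\mathrm{LP}(\mu,\nu)=\inf\{r>0:\ \mu(A)\le\nu(A^r)+r\text{ for all Borel }A\}.$$
By Strassen's theorem [10], for each $r>\mathrm{LP}(\mu,\nu)$ some coupling satisfies $\mathbb P(\|X-Y\|>r)\le r$. One has $\overline{\mathcal W}/2\le\mathrm{LP}\le\overline{\mathcal W}^{1/2}$, and both orders occur.

### 2.2 Median-of-Means

Two samples $\mathbf X,\mathbf Y$ of size $n=KB$ are each split into $K$ fixed blocks of size $B$. Let $\bar\phi_{\mathbf X,k}$ and $\bar\phi_{\mathbf Y,l}$ be the block means of $\phi$. The estimators of [3] are
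$$\begin{aligned}
\widehat{\mathcal W}_{\rm MoM}&=\sup_{\phi\in\mathcal B_L}\big\{\operatorname{med}_k\bar\phi_{\mathbf X,k}-\operatorname{med}_l\bar\phi_{\mathbf Y,l}\big\},\\
\widehat{\mathcal W}_{\rm MoU}&=\sup_{\phi\in\mathcal B_L}\operatorname{med}_{k,l}\{\bar\phi_{\mathbf X,k}-\bar\phi_{\mathbf Y,l}\},\\
\widehat{\mathcal W}_{\rm diag}&=\sup_{\phi\in\mathcal B_L}\operatorname{med}_{k}\{\bar\phi_{\mathbf X,k}-\bar\phi_{\mathbf Y,k}\}.
\end{aligned}\tag{1}$$

## 3 When MoM meets Prokhorov

We use the following contamination model, which contains the inlier–outlier model of [3] on the cube.

**Assumption 1.** Two independent i.i.d. samples are drawn from laws $\mu,\nu$ on $[0,1]^d$. An adversary inspects them and replaces at most $\tau n$ points of each by arbitrary points of $\mathbb R^d$, producing $\mathbf X$ and $\mathbf Y$.

### 3.1 MoM and MoU-based discrepancies

Let $\bar\phi_\mu$ and $\bar\phi_\nu$ be independent averages of $\phi$ over $B$ i.i.d. points from $\mu$ and $\nu$ respectively.

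**Definition 2.** For arbitrary laws $\mu,\nu$ on $\mathbb R^d$, set
$$\mathcal W^B_{\rm MoM}(\mu,\nu)=\sup_{\phi\in\mathcal B_L}\{\operatorname{med}\bar\phi_\mu-\operatorname{med}\bar\phi_\nu\},\qquad
\mathcal W^B_{\rm MoU}(\mu,\nu)=\sup_{\phi\in\mathcal B_L}\operatorname{med}(\bar\phi_\mu-\bar\phi_\nu).$$

We omit the arguments when they are clear. Both quantities are symmetric, and both equal $\|v\|$ when $\nu$ is the translate of $\mu$ by $v$. For $B=1$, the second is the largest Hodges–Lehmann shift [11] of a Lipschitz feature.

Two regularity conditions will be used, each only where it is stated.

**Assumption 3** (Cheeger inequality). The law $\mu$ has a density, and $\mathbb E_\mu|g-\mathbb E_\mu g|\le\kappa\,\mathbb E_\mu\|\nabla g\|$ for all bounded Lipschitz $g$.

**Assumption 4** (spread of order $k$). There is a 1-Lipschitz map $T:\mathbb R^d\to[0,1]^k$ that sends $\mu$ to a law with density at most $M$.

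For $k\le d$, both hold for the laws in $\mathcal P_M$ and for the standard Gaussian law, with constants independent of $d$.

We first confirm that Definition 2 gives the limits of (1). Put
$$e_n=n^{-1/(d+2)}+\sqrt{\log(2/\delta)/n}+\tau\sqrt B.$$

**Proposition 5.** *Suppose that Assumption 1 holds, that $\mu$ and $\nu$ satisfy Assumption 3, and that $\sqrt B\,e_n\le c_d$. With probability at least $1-\delta$, $\widehat{\mathcal W}_{\rm MoM}$ is within $C_{d,\kappa}e_n$ of $\mathcal W^B_{\rm MoM}$, and both $\widehat{\mathcal W}_{\rm MoU}$ and $\widehat{\mathcal W}_{\rm diag}$ are within $C_{d,\kappa}e_n$ of $\mathcal W^B_{\rm MoU}$.*

The proof uses the covering argument of [3]. We have not optimized the dependence on $n$, since our subject is the limit.

### 3.2 Theoretical guarantees

**Theorem 6.** *Let $B\ge1$ and let $\nu$ be any law on $\mathbb R^d$. If $\mu$ satisfies Assumption 4 with $k=1$, then*
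$$\mathcal W^B_{\rm MoM}(\mu,\nu)\ \ge\ \frac{\mathrm{LP}(\mu,\nu)}{304\,MB}.$$
*If $\mu$ satisfies Assumption 3 and $\mathrm{LP}(\mu,\nu)<1/(4B)$, then*
$$\mathcal W^B_{\rm MoM}(\mu,\nu)\ \le\ (1+C\kappa\sqrt B)\,\mathrm{LP}(\mu,\nu).$$

The lower bound comes from test functions that are nearly indicators. Their block sums are nearly binomial, and a binomial median jumps when the success probability crosses a critical value. MoM therefore enforces Strassen's condition on sets of one critical mass. An averaging argument extends the condition to all sets.

Neither assumption can simply be removed. If $\mu$ and $\nu$ share an atom of mass greater than $2^{-1/B}$, then $\mathcal W^B_{\rm MoM}=0$. Conversely, arbitrarily close laws on $\{0,1\}$ can have $\mathcal W^B_{\rm MoM}\ge1/B$, by Lemma 14. The MoU limit has no such discontinuity.

**Theorem 7.** *Let $B\ge1$, $\gamma=2B/(2B+1)$, and let $\nu$ be any law on $\mathbb R^d$. If $\sigma>0$ and $\operatorname{Var}_\mu\phi\le\sigma^2$ for all $\phi\in\mathcal B_L$, then*
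$$\mathcal W^B_{\rm MoU}\ \le\ C\max\{\mathcal W,\ \sigma^{1-\gamma}\mathcal W^{\gamma}\}.$$
*If $\mu$ satisfies Assumption 4 with $k=3$, then*
$$\mathcal W^B_{\rm MoU}\ \ge\ c_M\overline{\mathcal W}.$$
*The constants depend neither on $B$ nor on $d$.*

The upper bound rests on a competition between two concentration functions. Moving one observation has an effect governed by the concentration of the other $2B-1$ summands. The mass that must be displaced to move the median is governed by the concentration of all $2B$ summands. Hölder's inequality compares the two and produces $\gamma$.

For the lower bound, we perturb a Kantorovich potential at random. It remains monotone along the transport, and its law acquires a continuous density. This use of averaging is borrowed from projection theorems in geometric measure theory [12, 13].

As $B$ grows, MoM also becomes comparable with $\mathcal W$, but only above a polynomially small scale.

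**Proposition 8.** *For $\mu,\nu\in\mathcal P_M$, $B\ge1$ and $\varepsilon>0$,*
$$|\mathcal W^B_{\rm MoM}-\mathcal W|\le\varepsilon\mathcal W+C_{\varepsilon,d,M}\,B^{-1-1/d}.$$

These results are sharp already at the uniform law.

**Proposition 9.** *Let $\mu$ be uniform on $[0,1]^d$ and let $B\ge1$.*

1. *For $0<w\le6^{-2B-1}$, some $\nu\in\mathcal P_2$ has $\mathcal W\le w$ and $\mathcal W^B_{\rm MoU}\ge c\,w^{2B/(2B+1)}$.*
2. *For $0<w\le c_dB^{-1-1/d}$, some $\nu\in\mathcal P_2$ has $\mathcal W\le w$ and $\mathcal W^B_{\rm MoM}\ge c_d\sqrt{w\,B^{-1-1/d}}$.*
3. *Arbitrarily close to $\mu$ in $\mathrm{LP}$, there are laws $\nu\neq\mu$ with $\mathcal W^B_{\rm MoM}\le C\,\mathrm{LP}/B$, and others with $\mathcal W^B_{\rm MoM}\ge c\sqrt B\,\mathrm{LP}$.*

Comparing these examples with translations shows that, for fixed $B$, no function of either limit recovers $\mathcal W$ within a constant factor.

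**Remark 10.** Appending three independent uniform coordinates to every observation leaves $\mathcal W$ and $\overline{\mathcal W}$ unchanged, and it enforces Assumption 4 with $M=1$. After this randomization, the lower bounds of Theorems 6 and 7 hold for all pairs of laws.

## 4 Choosing the block size in practice

The proof of Theorem 7 gives a finite-sample guarantee that does not need Assumption 3.

**Corollary 11.** *Suppose that Assumption 1 holds, that $d\ge3$, that $\mu$ has a density at most $M$, and that $\sqrt B\,e_n\le c_{d,M}$. With probability at least $1-\delta$,*
$$c_{d,M}\mathcal W-C_{d,M}e_n\ \le\ \widehat{\mathcal W}_{\rm MoU}\ \le\ C_d\big(\mathcal W^{2B/(2B+1)}+e_n\big),$$
*and the same holds for $\widehat{\mathcal W}_{\rm diag}$.*

To compare the estimators, fix a tolerance factor $\Lambda>1$. Define the *resolution* $\mathcal R(B,\tau)$ of an estimator $\widehat{\mathcal W}$ as the infimum of the $e\ge0$ such that
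$$\mathbb P\big(\mathcal W/\Lambda-e\le\widehat{\mathcal W}\le\Lambda\mathcal W+e\big)\longrightarrow1\qquad(K\to\infty)$$
for all $\mu,\nu\in\mathcal P_M$ and all adversaries of rate $\tau$.

**Theorem 12.** *Let $d\ge3$, $M\ge2$, and let $\Lambda$ be large enough in terms of $d$ and $M$. As $\tau\to0$, up to constants depending on $d,M,\Lambda$,*
$$\inf_B\mathcal R_{\rm MoM}(B,\tau)\asymp\tau^{\frac{2d+2}{3d+2}},\qquad
\inf_B\mathcal R_{\rm MoU}(B,\tau)\asymp\inf_B\mathcal R_{\rm diag}(B,\tau)\asymp\tau\sqrt{\log(1/\tau)}.$$
*These orders are attained by $B=\lceil\tau^{-2d/(3d+2)}\rceil$ and $B=\lceil\log(1/\tau)\rceil$ respectively.*

If a constant factor is acceptable, MoU thus comes within $\sqrt{\log(1/\tau)}$ of the order $\tau$ of partial transport. MoM loses a power of $\tau$ for every block size. The diagonal estimator, which uses only $K$ block differences, has the same order of resolution as the full MoU estimator.

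## 5 Conclusion and perspectives

With bounded blocks, it matters whether one subtracts before or after taking the median. Taking medians first yields the Lévy–Prokhorov geometry. Subtracting first yields the Wasserstein geometry up to the exponent $2B/(2B+1)$, so that logarithmic blocks suffice. Our results concern the exact suprema in (1), and leave open the effect of neural critics and of reshuffling the blocks. We also do not know whether the lower bound of Theorem 7 holds under Assumption 4 with $k=1$.

## References

[1] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[2] M. Arjovsky, S. Chintala, L. Bottou. Wasserstein GAN. arXiv:1701.07875.

[3] G. Staerman, P. Laforgue, P. Mozharovskyi, F. d'Alché-Buc. When OT meets MoM: Robust estimation of Wasserstein distance. *AISTATS*, 2021.

[4] G. Lecué, M. Lerasle, T. Mathieu. Robust classification via MOM minimization. arXiv:1808.03106.

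[5] S. Minsker. Uniform bounds for robust mean estimators. arXiv:1812.03523.

[6] X. de Juan, S. Mazuelas. On the optimality of the median-of-means estimator under adversarial contamination. *NeurIPS*, 2025.

[7] S. Nietert, R. Cummings, Z. Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237.

[8] A. Dickstein, F. Zapolsky. Approximation of quasi-states on manifolds. arXiv:1812.10949.

[9] F. Hampel. A general qualitative definition of robustness. *Ann. Math. Statist.* 42, 1971.

[10] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[11] J. Hodges, E. Lehmann. Estimates of location based on rank tests. *Ann. Math. Statist.* 34, 1963.

[12] R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.

[13] Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.* 102, 2000.

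[14] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 1968.

[15] B. Rogozin. An estimate for the maximum of the convolution of bounded densities. *Theory Probab. Appl.* 32, 1987.

[16] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97, 1986.

[17] S. Bobkov, C. Houdré. Isoperimetric constants for product probability measures. *Ann. Probab.* 25, 1997.

[18] A. Kolmogorov, V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl.* 17, 1961.

[19] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

# Supplementary Material

## A Technical proofs

Write $f_H$ for the characteristic function of a real variable $H$, and $\operatorname{sinc}x=\sin x/x$. We use four classical facts.

**(F1)** Esseen's inequality [14]: $\sup_x\mathbb P(x\le H\le x+s)\le Cs\int_{-1/s}^{1/s}|f_H|$.

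**(F2)** If $f_H\ge0$, Fourier inversion gives
$$\mathbb P(|H|\le s)\ge\mathbb E(1-|H|/s)_+=\frac s{2\pi}\int\operatorname{sinc}^2(s\xi/2)f_H(\xi)\,d\xi\ge\frac s7\int_{-1/s}^{1/s}f_H.$$
If $\operatorname{Var}U\le\sigma^2$, then $|f_U(\xi)|^2\ge1-\sigma^2\xi^2$, and hence $s\int_{-1/s}^{1/s}|f_U|^{2B}\ge\min\{1,s/(\sigma\sqrt{2B})\}$.

**(F3)** A sum of $k$ independent variables with densities at most $M$ has density at most $M\sqrt{2/k}$ [15, 16].

**(F4)** Let $S$ be a sum of i.i.d. centered variables bounded by $R$, with $\operatorname{Var}S=\Sigma^2$. By the Berry–Esseen theorem, its distribution function is within $CR/\Sigma$ of that of $\mathcal N(0,\Sigma^2)$. Consequently $|\operatorname{med}S|\le CR$. (When $\Sigma\le CR$, this follows from Chebyshev's inequality instead.)

We also need two lemmas on medians.

**Lemma 13.** *Let $\phi\in\mathcal B_L$, and let $Z$ be $\bar\phi_\mu$ or $\bar\phi_\mu-\bar\phi_\nu$, where the laws involved satisfy Assumption 3. If $0\le\eta\le1/4$ and $\mathbb P(Z\le z)\ge1/2-\eta$, then $\operatorname{med}Z\le z+C\kappa\eta/\sqrt B$.*

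*Proof.* By [17], $\mu^{\otimes B}$ satisfies Assumption 3 with constant $C\kappa$. So does $\mu^{\otimes B}\otimes\nu^{\otimes B}$, by conditioning on one of its two factors. Suppose that $b=\operatorname{med}Z>z$, and let $g=\min\{(Z-z)_+,b-z\}$. It takes each of the values $0$ and $b-z$ with probability at least $1/4$, so $\mathbb E|g-\mathbb Eg|\ge(b-z)/4$. Almost everywhere, $\|\nabla g\|\le\sqrt{2/B}\,\mathbf 1\{z<Z<b\}$. The last event has probability at most $\eta$, and the claim follows. ∎

**Lemma 14.** *Let $1\le j\le B$, and let $p$ satisfy $\mathbb P(\mathrm{Bin}(B,p)\ge j)=1/2$. If $\mu(A)>p>\nu(A^r)$, then $\mathcal W^B_{\rm MoM}\ge r/B$.*

*Proof.* The function $\phi=(r-\operatorname{dist}(\cdot,A))_+$ satisfies $r\mathbf 1_A\le\phi\le r\mathbf 1_{A^r}$. Each of the events $\{\bar\phi_\mu\ge jr/B\}$ and $\{\bar\phi_\nu\le(j-1)r/B\}$ therefore has probability greater than $1/2$. ∎

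### A.1 Proof of Proposition 5

We may impose $\phi(0)=0$. For $\zeta=n^{-1/(d+2)}$, these functions admit a $\zeta$-net of size $N$ for the uniform norm on the cube, with $\log N\le C_d\zeta^{-d}$ [18].

For each element of the net, consider the uncontaminated block means of the two samples, and their diagonal differences. By the Dvoretzky–Kiefer–Wolfowitz inequality [19], with probability at least $1-\delta$, all $3N$ empirical distribution functions are within $\eta_0=\sqrt{\log(6N/\delta)/(2K)}$ of their population versions. The empirical law of all $K^2$ differences is a convolution, so its error is at most $2\eta_0$. Outliers alter at most a fraction $2B\tau$ of the values in each family.

Set $\eta=2\eta_0+2B\tau\le C_d\sqrt B\,e_n$. Let $\hat m$ be any empirical median in (1), for any $\phi$, and let $Z$ be the corresponding population variable. Passing to the net and back gives, on the above event,
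$$\mathbb P_Z(Z\le\hat m+4\zeta)\ge\tfrac12-\eta,\qquad\mathbb P_Z(Z\ge\hat m-4\zeta)\ge\tfrac12-\eta.\tag{2}$$
So far only Assumption 1 has been used. Lemma 13, applied to $\pm Z$, now gives $|\hat m-\operatorname{med}Z|\le4\zeta+C\kappa\eta/\sqrt B$. ∎

### A.2 Proof of Theorem 6

**Upper bound.** Take $\mathrm{LP}<r\le1/(4B)$. Using $B$ copies of Strassen's coupling, we can make the two block means differ by at most $r$ with probability at least $1-Br$. Hence $\mathbb P(\bar\phi_\mu\le\operatorname{med}\bar\phi_\nu+r)\ge1/2-Br$, and Lemma 13 concludes.

**Lower bound.** Let $r>B\,\mathcal W^B_{\rm MoM}$. We prove that $\mathrm{LP}\le304Mr$. Since $\mathrm{LP}\le1$, we may assume $Mr<1/6$.

Take $j=\lceil B/2\rceil$ in Lemma 14. Then $p\le1/2$, and Markov's inequality gives $p\ge1/4$. For both $(\lambda,\lambda')=(\mu,\nu)$ and $(\lambda,\lambda')=(\nu,\mu)$, the lemma shows that
$$\lambda(A)>p\ \Longrightarrow\ \lambda'(A^r)\ge p.\tag{3}$$

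*Step 1: from the critical mass to larger masses.* Suppose that $\lambda(T\in I)\le q$ for every closed interval $I$ of length $r$. We claim that
$$\lambda(A)>p\ \Longrightarrow\ \lambda(A)\le\lambda'(A^r)+16q.\tag{4}$$
Let $a=\lambda(A)$. If $a\le p+2q$, the claim follows from (3). Otherwise, set $G(s)=\lambda(A\cap\{T\le s\})/a$, and view $\theta=G\circ T$ as a map to the circle $\mathbb R/\mathbb Z$. Points at distance less than $r$ have images at distance at most $q/a$. The jumps of $G$ are also at most $q/a$. So, for $X\sim\lambda(\cdot\mid A)$, the randomized probability integral transform provides a uniform variable $\omega$ with $0\le G(T(X))-\omega\le q/a$.

It follows that, for every closed arc $J$ of length $(p+2q)/a$, the set $A_J=A\cap\{\theta\in J\}$ has $\lambda(A_J)\ge p+q$. Moreover $A_J^r\subset A^r\cap\{\theta\in J'\}$, where $J'$ extends $J$ by $q/a$ on each side. Apply (3) to $A_J$ and average over the rotations of $J$:
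$$p\le\lambda'(A^r)\,\frac{p+4q}{a}.$$
Thus $a\le\lambda'(A^r)+4q/p$, which proves (4).

*Step 2: the law $\nu$ is spread too.* For $\lambda=\mu$, (4) holds with $q=Mr$. Given a closed interval $I$ of length $r$, apply it to $A=\{x:\operatorname{dist}(T(x),I)\ge r\}$. This set has $\mu(A)\ge1-3Mr>p$, and $A^r$ is disjoint from $\{T\in I\}$. Hence $\nu(T\in I)\le19Mr$. Therefore (4) holds for $\lambda=\nu$ with $q=19Mr$.

*Step 3: all sets.* We show that $\mu(A)\le\nu(A^r)+304Mr$ for every $A$. This is known if $\mu(A)>p$, and it is trivial if $\nu(A^r)\ge\mu(A)$. In the remaining case, $D=\mathbb R^d\setminus A^r$ has $\nu(D)>1/2\ge p$, and $D^r$ is disjoint from $A$. Step 2 then gives $1-\nu(A^r)\le1-\mu(A)+304Mr$. Since $M\ge1$, the bound on $\mathrm{LP}$ follows. ∎

### A.3 Proof of Theorem 7: upper bound

We prove more. For all $\phi\in\mathcal B_L$ and all positive $t\ge C_0\max\{\mathcal W,\sigma^{1-\gamma}\mathcal W^\gamma\}$, where $C_0$ is a large absolute constant,
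$$\mathbb P(\bar\phi_\mu-\bar\phi_\nu\ge2t)\le\tfrac12-c\min\{1,t\sqrt B/\sigma\}.\tag{5}$$

Let $U=\phi(X)$ and $V=\phi(Y)$ under an optimal coupling, so that $\mathbb E|U-V|\le\mathcal W$. Put $s=Bt$ and
$$\alpha_U=s\int_{-1/s}^{1/s}|f_U|^{2B},\qquad\alpha_V=s\int_{-1/s}^{1/s}|f_V|^{2B},\qquad\alpha=\max(\alpha_U,\alpha_V).$$
Let $D=\sum_{i\le B}U_i-\sum_{i\le B}V_i$, with all terms independent, and let $\chi(z)=\min\{1,(z/s-1)_+\}$. Then $\mathbb P(D\ge2s)\le\mathbb E\chi(D)$.

We use Lindeberg's replacement method. If $\alpha=\alpha_U$, replace the $V_i$ one at a time by independent copies of $U$. Otherwise, replace the $U_i$ by copies of $V$. The final sum $Z$ is symmetric, with characteristic function $|f_U|^{2B}$ or $|f_V|^{2B}$ respectively. By (F2),
$$\mathbb E\chi(Z)\le\mathbb P(Z>s)\le\tfrac12-\alpha/14.$$

At each replacement, let $H$ be the signed sum of the other $2B-1$ terms. Then $|f_H|=|f_U|^i|f_V|^j$ with $i+j=2B-1$. By (F1) and Hölder's inequality,
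$$\sup_x\mathbb P(x\le H\le x+s)\le C\alpha^{1-1/(2B)}.$$
So $u\mapsto\mathbb E\chi(H+u)$ is Lipschitz with constant $C\alpha^{1-1/(2B)}/s$. Summing over the $B$ replacements gives
$$\mathbb P(D\ge2s)\le\frac12-\alpha\Big(\frac1{14}-\frac{C\,\mathcal W}{t\,\alpha^{1/(2B)}}\Big).$$
By (F2), $\alpha\ge\min\{1,t\sqrt{B/2}/\sigma\}$. Hence
$$t\,\alpha^{1/(2B)}\ge c\min\{t,\ t^{1/\gamma}\sigma^{-1/(2B)}\}\ge c\,C_0\mathcal W.$$
For $C_0$ large, the parenthesis is at least $1/28$, and (5) follows. ∎

### A.4 Proof of Theorem 7: lower bound

Here constants may depend on $M$. For $\mu\ne\nu$, we construct $\phi\in\mathcal B_L$ such that
$$\mathbb P\big(\bar\phi_\mu-\bar\phi_\nu>c\overline{\mathcal W}\big)\ge\tfrac12+c\min\{1,\sqrt B\,\overline{\mathcal W}\}.\tag{6}$$

*Step 1: a monotone potential with a continuous density.* Take an optimal coupling $(X,Y)$ and a Kantorovich potential $\psi$ for the metric $\bar d$ [1]. Thus $\psi$ is 1-Lipschitz for $\bar d$, and $\psi(X)-\psi(Y)=\bar d(X,Y)$ almost surely.

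For $\theta\in\mathbb R^3$ with $\|\theta\|\le1/4$, set $\psi_\theta=\frac12(\psi+\langle\theta,T\rangle)$. Since $\|T(x)-T(y)\|\le2\bar d(x,y)$, this function is 1-Lipschitz for $\bar d$, and
$$\psi_\theta(X)-\psi_\theta(Y)\ge\bar d(X,Y)/4.$$
Draw $\theta$ from a fixed smooth density $\varpi$ supported in that ball. With $X'$ an independent copy of $X$, Assumption 4 gives
$$\mathbb E_\theta|f_{\psi_\theta(X)}(\xi)|^2\le\mathbb E\big|\hat\varpi\big(\tfrac\xi2(T(X)-T(X'))\big)\big|\le M\int_{\mathbb R^3}|\hat\varpi(\xi z/2)|\,dz=C|\xi|^{-3}.$$
By the Cauchy–Schwarz inequality, some $\theta$ satisfies $\int(1+|\xi|^{1/4})|f_{\psi_\theta(X)}(\xi)|\,d\xi\le C$. Fix this $\theta$, and add a constant so that $\psi_\theta$ takes values in $[0,1]$.

Let $U=\psi_\theta(X)$ and $V=\psi_\theta(Y)$. By Fourier inversion, $U$ has a density that is bounded by $C$ and $\frac14$-Hölder on $\mathbb R$ with constant $C$. Its maximum is at least 1. So it is at least $1/2$ on an interval of length $3\ell$ inside $[0,1]$, where $\ell>0$ depends only on $M$. Let $I$ be the middle third of this interval.

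Since $U\ge V$, the function $\Delta(u)=\mathbb P(U>u)-\mathbb P(V>u)$ is nonnegative. It vanishes outside $[0,1]$. Set
$$w=\int\Delta=\mathbb E|U-V|\ge\overline{\mathcal W}/4,\qquad w_I=\int_I\Delta.$$

*Step 2: the case $Bw\ge C_1$.* The sum $D=\sum_{i\le B}U_i-\sum_{i\le B}V_i$ of independent copies has mean $Bw$ and variance $\Sigma^2\le B$. If $Bw>4\Sigma$, Chebyshev's inequality gives $\mathbb P(D>Bw/2)\ge3/4$. Otherwise, (F4) gives
$$\mathbb P(D>Bw/2)\ge\tfrac12+(cBw-C)/\Sigma\ge\tfrac12+\tfrac c2\sqrt B\,w,$$
provided that $C_1$ is large. So (6) holds with $\phi=\psi_\theta$. From now on, $Bw<C_1$.

*Step 3: two test functions.* The transport may take place where $U$ has low density, so we also use a folded potential. Let $g_0$ be the identity. Let $g_1$ be continuous, equal to the identity outside $I$, and affine on each third of $I$, with values $2$ and $-1$ at the two interior breakpoints. All its slopes have modulus between $1$ and $9/\ell$.

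For $g\in\{g_0,g_1\}$, each point has at most four preimages, so $g(U)$ has density at most $C$. This density is at least $\ell/18$ on $[g(u)-\ell,\,g(u)+\ell]$ whenever $u\in E_g$, where
$$E_{g_0}=I,\qquad E_{g_1}=[0,1]\setminus I.$$
For $g_1$, this holds because the middle piece covers $[-1,2]$.

*Step 4: replacement.* With all terms independent, and $U_i'$ distributed as $U$, let
$$D_j=\sum_{i\le B}g(U_i)-\sum_{i\le j}g(V_i)-\sum_{j<i\le B}g(U_i'),\qquad0\le j\le B.$$
By symmetry, $\mathbb P(D_0>0)=1/2$. For $j\ge1$, write $D_j+g(V_j)=g(U_1)+R_j$, and let $h_j$ be the density of this variable. By (F3), $h_j$ and the density of $D_B$ are at most $C/\sqrt B$. Integration by parts gives
$$\mathbb P(D_j>0)-\mathbb P(D_{j-1}>0)=\int h_j(g(u))\,g'(u)\,\Delta(u)\,du.\tag{7}$$

We claim that $\mathbb P(|R_j|\le\ell)\ge c/\sqrt B$ whenever $(j-1)w\le c_1$, for a small constant $c_1$. If $B=1$, then $R_1=0$ and this is clear. If $B\ge2$, then $f_{R_1}=|f_{g(U)}|^{2B-2}$, and (F2) gives $\mathbb E(1-|R_1|/\ell)_+\ge c/\sqrt B$. The variable $R_j$ is obtained from $R_1$ by $j-1$ replacements. In each of them, the sum of the unchanged terms has density at most $C/\sqrt B$, and $\mathbb E|g(U)-g(V)|\le Cw$. Each replacement thus changes the expectation by at most $Cw/\sqrt B$, which proves the claim.

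Since $Bw<C_1$, the claim applies to at least $cB$ indices $j$. For these indices, Step 3 gives $h_j(g(u))\ge c/\sqrt B$ on $E_g$. The integrand in (7) is nonnegative, except possibly on $I$ when $g=g_1$. Summing over $j$, we obtain
$$\mathbb P(D_B>0)-\tfrac12\ \ge\ \begin{cases}c\sqrt B\,w_I&\text{for }g_0,\\[2pt] c\sqrt B\,(w-w_I)-C\sqrt B\,w_I&\text{for }g_1.\end{cases}$$
One of the two right-hand sides is at least $c'\sqrt B\,w$. For that $g$, the bound on the density of $D_B$ yields
$$\mathbb P(D_B>c''Bw)\ge\tfrac12+\tfrac{c'}2\sqrt B\,w.$$
So (6) holds with $\phi=(\ell/9)\,g\circ\psi_\theta$. ∎

### A.5 Proof of Proposition 8

Here constants may depend on $d$ and $M$. Fix $\phi\in\mathcal B_L$, with oscillation $R\le\sqrt d$ on the cube. Let $U$ and $V$ be the centered versions of $\phi(X)$ and $\phi(Y)$, coupled so that $\mathbb E|U-V|\le2\mathcal W$. Let $S_U$ and $S_V$ be sums of $B$ independent copies of each. With $r=B^{-1/d}$, it suffices to prove that
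$$|\operatorname{med}S_U-\operatorname{med}S_V|\le\varepsilon B\mathcal W+C_\varepsilon r.\tag{8}$$
Put $N=BR^d=(R/r)^d$. For bounded $N$, (8) follows from (F4). We may therefore take $N$ large, which forces $B$ to be large and $r\le R$. Below, $o(1)$ refers to $N\to\infty$, uniformly in $\phi,\mu,\nu,B$.

*Step 1: a uniform component.* Let $[a,b]$ lie in the middle third of the range of $\phi$. Each of the sets $\{\phi\le a\}$ and $\{\phi\ge b\}$ contains the part of the cube within distance $R/3$ of an extremal point of $\phi$. Each thus has volume at least $cR^d$. Apply the Sobolev–Poincaré inequality on the cube, $\|g-\int g\|_{d/(d-1)}\le C\|\nabla g\|_1$, to $\phi$ clipped to $[a,b]$. This gives
$$\operatorname{vol}\{a<\phi<b\}\ge cR^{d-1}(b-a).$$
So the laws of $U$ and $V$ each contain, with weight $cR^d$, a uniform law on an interval of length $R/3$.

Let $\Sigma^2=B\operatorname{Var}U$. Then $\Sigma^2\ge cNR^2$, so $R=o(\Sigma)$. Also, $\operatorname{Var}V$ is within a factor $M^2$ of $\operatorname{Var}U$. For $f\in\{f_U,f_V\}$, Taylor's formula and the uniform component give respectively
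$$|f(\xi)|\le e^{-c\Sigma^2\xi^2/B}\quad(|\xi|\le1/R),\qquad|f(\xi)|\le1-cR^d\quad(|\xi|>1/R).\tag{9}$$

*Step 2: high frequencies.* The function $|f|^{2\lfloor B/4\rfloor}$ is a nonnegative characteristic function. Its integral against a triangular weight is largest when the weight is centered at zero, because the centered weight has a nonnegative Fourier transform (an argument due to Wiener). By (9), its integral over any interval of length $1/R$ is therefore at most $C/\Sigma$.

Let $k(\xi)=\operatorname{sinc}^2(r\xi/2)$. We sum over such intervals, and bound the remaining factors of $|f|$ by (9):
$$\int_{|\xi|>1/R}|f|^{B-1}k\le Ce^{-cN}\,\frac Rr\,\frac1\Sigma=\frac{o(1)}\Sigma.\tag{10}$$

*Step 3: comparison of the medians.* Add to $S_U$ and $S_V$ an independent noise with characteristic function $k$. This noise is bounded by $r$, so each median moves by at most $r$. Let $G_U,G_V$ be the new distribution functions and $m_U,m_V$ their medians. By (F4), $|m_U|,|m_V|\le CR$.

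Uniformly for $|x|\le CR$,
$$2\pi\Sigma\,G_U'(x)=\int e^{-izx/\Sigma}f_U(z/\Sigma)^Bk(z/\Sigma)\,dz=\sqrt{2\pi}+o(1).$$
Indeed, (10) handles the region $|z|>\Sigma/R$. Elsewhere, the integrand is dominated by $e^{-cz^2}$, and it tends to $e^{-z^2/2}$ because $R=o(\Sigma)$.

On $[-R,R]$, the map $u\mapsto e^{i\xi u}$ is $|\xi|$-Lipschitz, and $u\mapsto e^{i\xi u}-i\xi u$ is $R\xi^2$-Lipschitz. Since $U$ and $V$ are centered, $|f_U-f_V|\le2\mathcal W|\xi|\min(1,R|\xi|)$. Fourier inversion, (9) and (10) give
$$\|G_U-G_V\|_\infty\le CB\mathcal W\int\min(1,R|\xi|)\big(|f_U|^{B-1}+|f_V|^{B-1}\big)k\,d\xi\le CB\mathcal W\Big(\frac R{\Sigma^2}+\frac{o(1)}\Sigma\Big).$$
As $G_U(m_U)=G_V(m_V)=1/2$, we conclude that $|m_U-m_V|\le3\Sigma\|G_U-G_V\|_\infty\le o(1)B\mathcal W$. This proves (8). ∎

### A.6 Proof of Proposition 9

**Part 1.** Let $r>0$, and let $q\le1/2$ be a positive multiple of $2r$. Call a point *active* if $x_1\le q$. Set $\phi(x)=\operatorname{dist}(x_1,2r\mathbb Z)$ at active points and $\phi(x)=x_1-q$ elsewhere. Let $\nu$ have density $3/2$ at the active points with $\phi<r/2$, density $1/2$ at the other active points, and density $1$ elsewhere. Integrating the difference of the distribution functions of $x_1$ gives $\mathcal W=qr/8$.

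Under both laws, a point is active with probability $q$. Given that it is inactive, $\phi$ is uniform on $[0,1-q]$. Given that it is active, $\phi/r$ is uniform on $[0,1]$ under $\mu$. Under $\nu$, it then has a fixed, stochastically smaller law with mean $3/8$.

Let $E$ be the event that all $2B$ points are active. Given $E$, the law of $(\bar\phi_\mu-\bar\phi_\nu)/r$ depends only on $B$. For each $B$, this variable is positive with probability greater than $1/2$, by strict domination. As $B\to\infty$, it exceeds $1/16$ with probability tending to 1. So an absolute $c_0>0$ satisfies, for all $B$,
$$\mathbb P(\bar\phi_\mu-\bar\phi_\nu>c_0r\mid E)\ge\tfrac12+c_0.$$

On $E^c$, replacing $\nu$ by $\mu$ can only decrease the probability of exceeding $c_0r$. After this replacement, the difference of the block sums is conditionally symmetric. Its conditional density is at most 2, since some point is inactive. Therefore
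$$\mathbb P(\bar\phi_\mu-\bar\phi_\nu>c_0r)\ge\tfrac12+c_0(q^{2B}-2Br).$$
Take $r=w^\gamma$ and $q\in2r\mathbb N\cap[2r^{1/(2B)},3r^{1/(2B)}]$. Such a $q$ exists and is at most $1/2$, because $2r\le r^{1/(2B)}\le1/6$. Then $q^{2B}\ge4^Br>2Br$, so $\mathcal W^B_{\rm MoU}\ge c_0w^\gamma$, while $\mathcal W\le3w/8$.

**Part 2.** Take $j=1$ in Lemma 14, so that $p=1-2^{-1/B}\in[1/(2B),1/B]$. Let $a=p^{1/d}\le2^{-1/d}$ and $r=(w/a^{d-1})^{1/2}$. The condition on $w$ ensures that $r\le\min(a,1-a)$.

Let $\nu$ have density $1/2$ on $[a-r,a]\times[0,a]^{d-1}$, density $3/2$ on $[a,a+r]\times[0,a]^{d-1}$, and density $1$ elsewhere. Then $\mathcal W\le r^2a^{d-1}/2\le w$. For $0<s\le r/2$ and $A=[0,a+s]^d$, we have $\mu(A)>p$ and
$$\nu(A^s)\le p-\tfrac12ra^{d-1}+\tfrac32\big((a+2s)^d-a^d\big).$$
This is less than $p$ for $s=c_dr$. Lemma 14 gives $\mathcal W^B_{\rm MoM}\ge c_dr/B$, which is the stated bound.

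**Part 3.** Use the law of Part 1 with $q=2r$. The part of the cube where $r/2\le x_1\le3r/2$ shows that $\mathrm{LP}\ge r/8$. The monotone coupling of the first coordinates moves a point by at most $r$, and with probability at most $2r$. Outside an event of probability at most $2B^2r^2$, no more than one point of a block moves. By Lemma 13, $\mathcal W^B_{\rm MoM}\le r/B+O(r^2)$ as $r\to0$.

Next, let $\nu=(1-\epsilon)\mu+\epsilon\delta_z$ with $z_1>B$ and $\epsilon\le1/B$, so that $\mathrm{LP}\le\epsilon$. Take $\phi(x)=x_1$ and $\beta=1-(1-\epsilon)^B\ge B\epsilon/2$. By (F3), $\bar\phi_\mu$ has density at most $\sqrt{2B}$. For $u=\beta/(3\sqrt B)$, the probability that $\bar\phi_\nu$ exceeds $\operatorname{med}\bar\phi_\mu+u$ is at least
$$\beta+(1-\beta)\big(\tfrac12-\sqrt{2B}\,u\big)>\tfrac12.\tag{11}$$
Hence $\mathcal W^B_{\rm MoM}\ge\epsilon\sqrt B/6$. ∎

### A.7 Proof of Corollary 11

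We work on the event (2). Apply (5) with $\sigma=\sqrt d$ and $t=C_d(\mathcal W^\gamma+e_n)$. For $C_d$ large and $c_{d,M}$ small, its right-hand side is less than $1/2-\eta$. So $\hat m\le2t+4\zeta$ for every $\phi$, which is the upper bound.

If $\overline{\mathcal W}\ge C_{d,M}e_n$, the right-hand side of (6) exceeds $1/2+\eta$. The corresponding $\phi$ then has $\hat m\ge c_M\overline{\mathcal W}-4\zeta$. Otherwise, the lower bound holds because the estimators are nonnegative. ∎

### A.8 Proof of Theorem 12

Here constants may depend on $d,M,\Lambda$.

**Upper bounds.** Distinguishing whether $\mathcal W\ge e^{-2B-1}$ or not gives $\mathcal W^\gamma\le3\mathcal W+e^{-2B}$. For $B\tau\le c$, Propositions 5 and 8 and Theorem 7 therefore yield
$$\mathcal R_{\rm MoM}\le C\big(B^{-1-1/d}+\tau\sqrt B\big),\qquad\mathcal R_{\rm MoU},\ \mathcal R_{\rm diag}\le C\big(e^{-2B}+\tau\sqrt B\big).$$
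The stated block sizes give the stated orders.

**Lower bounds without outliers.** The adversary may do nothing. By Proposition 5, each resolution is thus at least $\mathcal W^B-\Lambda\mathcal W$ for every pair in $\mathcal P_M$, where $\mathcal W^B$ is the corresponding limit.

In Part 2 of Proposition 9, take $w=c'B^{-1-1/d}$. In Part 1, take $w=(c')^{2B+1}$. For $c'$ small, both choices give $\mathcal W^B\ge2\Lambda w$ and $\mathcal W\le w$. Hence
$$\mathcal R_{\rm MoM}\ge cB^{-1-1/d},\qquad\mathcal R_{\rm MoU},\ \mathcal R_{\rm diag}\ge e^{-CB}.$$

**Lower bounds with outliers.** Let $\mu=\nu$ be uniform and $\phi(x)=x_1$. Put one point with a very large first coordinate in each of the first $\min(K,\lfloor\tau n\rfloor)$ blocks of $\mathbf X$. If $B\tau>1$, all three estimators can be made arbitrarily large. Otherwise, the law of large numbers and the computation (11), with $\beta=B\tau$, show that all three resolutions are at least $\tau\sqrt B/3$.

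Finally, for all $B\ge1$ and all small $\tau$,
$$\max\{B^{-1-1/d},\tau\sqrt B\}\ge\tau^{\frac{2d+2}{3d+2}},\qquad\max\{e^{-CB},\tau\sqrt B\}\ge c\,\tau\sqrt{\log(1/\tau)}.$$
For the second inequality, either $e^{-CB}\ge\sqrt\tau$ or $B\ge\log(1/\tau)/(2C)$. ∎
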